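\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bdf}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\newcommand{\ED}{\operatorname{ED}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
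\newcommand{\pf}{\noindent{\em Proof.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Conserving the Euclidean Distance Degree Curbs Ill-Condition at
Every Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a crossing, a cusp or a multiple component, the solution set of a
polynomial system can move by a small fractional power of the data error.
We prove that one integer controls this loss of accuracy. If a perturbation
retains the solution components with their multiplicities and does not
increase the generic Euclidean distance degree, then the entire complex
solution set moves by at most a constant times the data error. There is no
restriction on the singularities, the dimensions or the number of equations,
and the topology of the set may change. When every component contains a
semiregular zero, the best asymptotic constant in $n$ variables is at most
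$4n$ times a geometric mean of weighted condition numbers at semiregular
zeros. If the Euclidean distance degree of an equidimensional solution set
increases by $\Delta$ while its degree stays fixed, the error is of
H\"older order $1/(1+\Delta)$. As a consequence, every polynomial system
given by empirical data has a regularization whose solution set is
everywhere as accurate as the data, up to a constant factor.
\end{abstract}

\section{Introduction}

Nonisolated solutions can be recovered from empirical data to the order of
the data error at points where they are semiregular. That guarantee
deteriorates near the singular points of the solution set and is void on
multiple components. We show that it holds at all solutions simultaneously
once the right integer is conserved.

A zero of a mapping $\bdf$ is {\em semiregular} if the zero set is a
manifold there whose dimension equals the nullity of the Jacobian $J$. It is
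{\em ultrasingular} otherwise. Zeng \cite{Zeng} introduced these notions and
proved that the rank-$r$ Newton's iteration, applied to perturbed data near
a semiregular zero $\bx$, produces an error of the order of
$\|J(\bx)^\dagger\|_2$ times the data error. For lack of an error bound, he
assigns the condition number infinity to ultrasingular zeros. The number
$\|J(\bx)^\dagger\|_2$ is also unbounded as a semiregular zero $\bx$
approaches an ultrasingular one. A singular solution set is therefore left
with no uniform estimate even on its semiregular part.

For one polynomial in one variable, the remedy is due to Kahan \cite{Kahan}.
Multiple roots are well conditioned under those perturbations that conserve
the number of distinct roots. We ask what replaces this number for solution
sets of arbitrary dimension. Dimension, degree, multiplicity and the number
of irreducible components do not suffice. A plane cubic can keep all of
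them, along with its genus and its number of singular points, and still move
by the power $3/4$ of the data error (c.f.\ Example~\ref{e:cusp}).

The answer is suggested by the observation in \cite[\S6]{Zeng} that Newton's
iteration aims at the solution nearest to the initial iterate. The number of
complex critical points of a generic nearest point problem on a solution set
$Z$ is its generic {\em Euclidean distance degree} $\ED(Z)$ \cite{DHOST}.
For a finite set it is the number of distinct points. Let $\bdf_*$ be any
homogeneous polynomial system, and let $\bdf$ be a nearby system that
retains the solution components of $\bdf_*$, counted with multiplicities.
Our main result (Theorem~\ref{t:lip}) is that
$\ED(Z(\bdf))\ge\ED(Z(\bdf_*))$, and that equality implies
\begin{equation}\label{i:lip}
\gap\big(Z(\bdf),Z(\bdf_*)\big)~\le~(\kappa+o(1))\,\|\bdf-\bdf_*\|
\qquad\mbox{with}\quad\kappa<\infty .
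\end{equation}
Here the gap is the Hausdorff distance between the projective solution sets,
so (\ref{i:lip}) covers every ultrasingular zero.

If every component contains a semiregular zero, the constant $\kappa$ is
determined at semiregular zeros alone. It is bounded through their condition
numbers with a factor $4n$ that depends on neither the degrees nor the
singularities (c.f.\ Theorem~\ref{t:cond}). We also bound the loss of
accuracy when the Euclidean distance degree increases by $\Delta$. For
equidimensional solution sets of equal degree, the gap is
$O(\|\bdf-\bdf_*\|^{1/(1+\Delta)})$, and a similar bound holds when multiple
components split (c.f.\ Theorem~\ref{t:hol}). Finally, (\ref{i:lip}) yields
a regularization of arbitrary polynomial systems that requires the empirical
data and a tolerance but no advance knowledge of the solution structure
(c.f.\ Theorem~\ref{t:reg}).

Kahan's principle was developed for multiple roots by Zeng \cite{Zeng05} and
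for multivariate factorization by Wu and Zeng \cite{WuZeng}. Further
semiregular models are treated in \cite{Zeng21}. Cobian, Hauenstein and
Wampler \cite{CHW} compute nearby systems whose solution sets have a
prescribed special structure. Deflation \cite{DLZ,HW} restores accuracy at
an individual singular zero or along its isosingular set, rather than on the
whole solution set. The solution set as a whole is known to be Lipschitz in
the data for smooth complete intersections (see \cite[Theorem 3.8]{LRST} for
a quantitative real version). General stratification theory \cite{Verdier}
provides some partition of the data space on which it varies regularly, but
that partition also fixes its topology. Without structural assumptions, the
available bounds have exponents as small as the reciprocal of a B\'ezout
number \cite{JKS}.

Our tools come from singularity theory. The specialization of conormal
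varieties is classical \cite{Kleiman,Sabbah}. Extending a bound from generic
points of a special fiber by normalization is the idea behind Teissier's
principle of specialization of integral dependence \cite{Teissier,GK}. The
closest predecessor of (\ref{i:lip}) that we know is the description by Diaz
and Harris \cite{DH} of the tangent cone to the locus of plane curves with
constant genus and class. It is an infinitesimal counterpart of our result
for reduced plane curves. To our knowledge, the error bounds for general
systems, the bound on the condition number and the multiplier of
Lemma~\ref{l:mult} are new.

\section{Preliminaries}

Let $\cP$ be the vector space of systems $\bdf=(f_1,\ldots,f_m)$ of
homogeneous complex polynomials of fixed positive degrees in $\bx\in\C^n$.
The numbers $m$ and $n$ are unrelated. Inhomogeneous systems are included by
homogenization, in which case the solutions at infinity are part of the
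solution set. The norm on $\cP$ is the 2-norm of the coefficients, so that
$\|\bh(\bx)\|_2\le\|\bh\|$ whenever $\|\bx\|_2=1$.

The solution set $Z(\bdf)=\bdf^{-1}(\bo)$ is a cone, and all dimensions
refer to cones. A {\em component} is an irreducible component of this set. A
point is {\em smooth} if the set is a complex manifold near it, regardless
of multiplicities. For two cones, put
\[
\gap(Z,Z')~=~\max\Big\{\max_{\bx\in Z,\ \|\bx\|_2\le1}\dist(\bx,Z'),\
\max_{\bx\in Z',\ \|\bx\|_2\le1}\dist(\bx,Z)\Big\}.
\]
This is the sine of their Hausdorff distance in projective space. Throughout
the paper $\bdf_*\in\cP$ is the exact system, $J$ is its Jacobian, and
$Z_*=Z(\bdf_*)$ is neither $\{\bo\}$ nor $\C^n$. The Moore-Penrose inverse
of a matrix $A$ is $A^\dagger$.

We use standard facts on semialgebraic sets \cite{BCR}, on analytic sets and
finite mappings \cite{Chirka,GR}, and on flat families \cite{Hartshorne}. In
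particular, a meromorphic function on a normal complex space is holomorphic
if it has no pole along any hypersurface.

\begin{lemma}\label{l:proj}
Let $\Gamma\subset\C^n\times\C^n$ be an algebraic cone of pure dimension $n$,
and let $A$ be an $n\times n$ matrix with $A\bx\ne\bo$ for all nonzero
$(\bx,\bo)\in\Gamma$. For a generic matrix $B$, and also for a generic
symmetric $B$, the mapping $(\bx,\bxi)\mapsto A\bx+B\bxi$ vanishes on
$\Gamma$ only at the origin. It is then a finite mapping from $\Gamma$ onto
$\C^n$ of degree $\deg\Gamma$.
\end{lemma}

\pf For $\bxi\ne\bo$, the equation $A\bx+B\bxi=\bo$ imposes $n$ independent
conditions on $B$ in either space of matrices. The projectivization of
$\Gamma$ has dimension $n-1$, so a generic $B$ satisfies none of these
systems of conditions. The last assertion is the usual property of a
projection whose center misses the variety. \qed

\begin{lemma}\label{l:near}
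Let $Z\subset\C^n$ be a nonempty algebraic set. For almost every
$\ba\in\C^n$, all points of $Z$ nearest to $\ba$ are smooth.
\end{lemma}

\pf Partition the singular locus into finitely many connected locally closed
algebraic manifolds $S$. The singular locus is nowhere dense in $Z$, so
$\dim S<\dim_\bx Z$ for $\bx\in S$. Let $\bx\in S$ be nearest to $\ba$. The
Hermitian product of $\ba-\bx$ with any vector in the tangent cone of $Z$ at
$\bx$ has a nonpositive real part. That cone is a complex cone of dimension
$\dim_\bx Z$. Hence $\ba-\bx$ is orthogonal to it and lies in a complex
subspace of dimension at most $n-\dim S-1$. The semialgebraic set of all
such pairs $(\bx,\ba)$ has real dimension at most $2n-2$. \qed

For $I\subset\{1,\ldots,n\}$, let $\bx_I$ be the vector of the coordinates
of $\bx$ indexed by $I$.

\begin{lemma}\label{l:thin}
Given $n$, $d\ge1$ and $D$, there is a constant $c\in(0,1)$ with the
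following property. Let $Z\subset\C^n$ be an algebraic set of pure dimension
$d$ and degree at most $D$. For each $I$ with $d$ elements, let
$S_I\subset\C^d$ lie in the zero set of a nonzero real polynomial of degree
at most $D$. Then, for every $\bx\in Z$ and $r>0$, there are an $I$ and an
$\bx'\in Z$ such that
\[
\|\bx'-\bx\|_2\le r\qquad\mbox{and}\qquad\dist(\bx'_I,S_I)\ge c\,r .
\]
\end{lemma}

\pf By Lelong's inequality, the part of $Z$ within distance $r$ of $\bx$ has
volume at least $c_1r^{2d}$. By Wirtinger's theorem, this volume is the sum
of the volumes of its coordinate projections to $\C^d$, counted with
multiplicity \cite{Chirka}. These multiplicities are at most $D$ almost
everywhere, so one projection has an image of volume at least $c_2r^{2d}$.
By Wongkew's theorem \cite{Wongkew}, the $cr$-neighborhood of $S_I$ meets a
ball of radius $r$ in a set of volume at most $c_3\,c\,r^{2d}$. The positive
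constants $c_i$ depend only on $n$, $d$ and $D$. Take $c<c_2/c_3$. \qed

\section{Conservative perturbations of polynomial systems}\label{s:cons}

The {\em conormal variety} $N(Z)\subset\C^n\times\C^n$ of a cone $Z$ is the
closure of the set of pairs $(\bx,\bxi)$ in which $\bx$ is a smooth point of
$Z$ and $\bxi^\top$ annihilates the tangent space there. It has pure
dimension $n$ and is invariant under scaling $\bx$ and $\bxi$ separately.
Its components are the varieties $N(Y)$ for the components $Y$ of $Z$.

\begin{definition}[Euclidean Distance Degree]
The generic Euclidean distance degree of $Z$ is $\ED(Z)=\deg N(Z)$.
\end{definition}

By Lemma~\ref{l:proj}, this is the number of solutions of
\begin{equation}\label{crit}
\bx+Q\,\bxi~=~\bu,\qquad(\bx,\bxi)\in N(Z)
\end{equation}
for a generic symmetric matrix $Q$ and a generic $\bu$. These solutions are
the critical points of $(\bx-\bu)^\top Q^{-1}(\bx-\bu)$ on the smooth part
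of $Z$. The number $\ED(Z)$ is additive over components. For an irreducible
$Y$ it is the sum of the polar degrees \cite[\S5]{DHOST}, one of which is
$\deg Y$, so $\ED(Y)\ge\deg Y$. It equals $1$ for a linear subspace, and the
degree plus the class for an irreducible plane curve other than a line.

Let $Y$ be a component of $Z_*$ of dimension $d$. Near a generic point of
$Y$ there are linear coordinates $\bx=(\bz,\by)\in\C^d\times\C^{n-d}$ and a
product of open balls $U\times U'$, with closure not containing $\bo$, that
has the following property. For every $\bz$ in a neighborhood of
$\overline U$, the only zero of $\bdf_*(\bz,\cdot)$ in $\overline{U'}$ is a
point $\phi(\bz)\in U'$, where $\phi$ is holomorphic, and its multiplicity
is a constant $\mu_Y$. As in \cite{DLZ}, the multiplicity of an isolated
zero is the dimension of its local algebra. We call $U\times U'$ a {\em box}
and fix one box for each component. The multiplicity $\mu_Y$ is $1$ exactly
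when $Y$ contains a semiregular zero.

\begin{definition}[Conservative Perturbation]
A system $\bdf$ {\em retains the components} of $\bdf_*$ if, for every
component $Y$ and every $\bz\in U$, the zeros of $\bdf(\bz,\cdot)$ in $U'$
are isolated and their multiplicities add up to $\mu_Y$. It is a
{\em conservative perturbation} of $\bdf_*$ if, in addition,
$\ED(Z(\bdf))\le\ED(Z_*)$.
\end{definition}

Retention is a condition near one generic point of each component. For
$\mu_Y=1$ it only says that the branch through that point has not
disappeared. It is automatic for all small perturbations of a complete
intersection (c.f.\ Lemma~\ref{l:hilb}).

By the Tarski-Seidenberg theorem, retention and equidimensionality are
semialgebraic conditions on $\bdf$, and the degree, the Euclidean distance
degree and the gap are semialgebraic functions of $\bdf$. Our estimates can
therefore be tested on arcs. An {\em arc} is a convergent power series
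\begin{equation}\label{arc}
\bdf_t~=~\bdf_*+t^k\,\bh+O(t^{k+1}),\qquad k\ge1,\quad\|\bh\|=1,
\end{equation}
with values in $\cP$ whose coordinates are algebraic functions of $t$. It
{\em lies in} a set of systems if $\bdf_t$ belongs to the set for all small
real $t>0$. It is {\em admissible} if it lies in the set of systems that
retain the components of $\bdf_*$.

\begin{lemma}[Reduction to Arcs]\label{l:arc}
Let $\rho\ge0$ be a semialgebraic function on a semialgebraic set
$\mathcal S\subset\cP\setminus\{\bdf_*\}$ whose closure contains $\bdf_*$.
Then there is an arc lying in $\mathcal S$ along which $\rho$ tends to
$\limsup_{\bdf\to\bdf_*}\rho(\bdf)\in[0,\infty]$.
\end{lemma}

\pf Apply the Nash curve selection lemma \cite[Proposition 8.1.13]{BCR} to
the graph of $\rho/(1+\rho)$, and rescale $t$. \qed

In every arc we replace $t$ by $t^q$ once and for all, where
$q=(\max_Y\mu_Y)!$, so that $q$ divides $k$. We let $t$ range over a small
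complex disc $\D$ and write $Z_t=Z(\bdf_t)$. Let $X\subset\C^n\times\D$ be
the possibly nonreduced complex space defined by $\bdf_t(\bx)=\bo$, and put
\[
\cZ=\overline{\{(\bx,t)\,|\,t\ne0,\ \bx\in Z_t\}},\qquad
\cN=\overline{\{(\bx,\bxi,t)\,|\,t\ne0,\ (\bx,\bxi)\in N(Z_t)\}} .
\]
Their fibers at $t=0$ are denoted by $\cZ_0$ and $\cN_0$, and $\tN$ is the
normalization of $\cN$. The arc lies on an algebraic curve in $\cP$, so these
families are induced by algebraic families over a curve. By generic flatness
and generic reducedness in characteristic zero, the following hold after
shrinking $\D$.
\begin{itemize}
\item[(G1)] $\cZ$ is an analytic set with no component inside a fiber. Near
each smooth point of $Z_t$ with $t\ne0$, it is a manifold on which $t$ is a
submersion.
\item[(G2)] $\cN$ is an analytic set of pure dimension $n+1$ with no
component inside a fiber. Its fiber at $t\ne0$ is $N(Z_t)$, and the
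corresponding fiber of $\tN$ is reduced.
\end{itemize}

\begin{lemma}[Sheets Near a Generic Zero]\label{l:sheet}
Consider an admissible arc and a component $Y$ of $Z_*$. There is an integer
$s_Y$ with $1\le s_Y\le\mu_Y$ such that, near $(\bp,0)$ for almost every
$\bp\in Y$, the set $\cZ$ consists of $s_Y$ holomorphic graphs
\begin{equation}\label{sheet}
\by~=~\phi_\alpha(\bz,t)~=~\phi(\bz)+O\big(t^{k/s_Y}\big),
\qquad\alpha=1,\ldots,s_Y,
\end{equation}
which are disjoint for $t\ne0$. Here $\by=\phi(\bz)$ describes $Y$ in a box
around $\bp$.
\end{lemma}

\pf In any box, $X$ is finite over $U\times\D$ when $\D$ is small. Let
$\mathcal A$ be the direct image of its structure sheaf. The fiber dimension
of $\mathcal A$ at $(\bz,t)$ is the sum of the multiplicities of the zeros
of $\bdf_t(\bz,\cdot)$ in $U'$.

First take the fixed box of $Y$. The set where the fiber dimension is at
least $\mu_Y$ is analytic. It contains all $(\bz,t)$ with small real $t>0$,
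so it is all of $U\times\D$. By upper semicontinuity the fiber dimension
equals $\mu_Y$ near $t=0$, and $\mathcal A$ is locally free there. Thus $X$
is flat over $\D$ at some points of $Y$, and hence at generic points of $Y$.

Now take a box around a generic point of $Y$. In it $X$ is flat over $\D$,
and the fiber of $X$ at $t=0$ is flat over $U$. By the fiberwise criterion
of flatness, $\mathcal A$ is locally free of rank $\mu_Y$ near $t=0$. In
particular $X$ and $\cZ$ coincide there as sets. For almost every
$\bz_0\in U$, the covering $\cZ\to U\times\D$ is unbranched near $(\bz_0,0)$
except over $t=0$. Its monodromy was removed by the substitution of $t^q$
for $t$. So it splits into graphs, which extend to $t=0$ by Riemann's
theorem. Their number $s=s_Y$ is the multiplicity of $Y$ in the limit cycle
of $Z_t$, and does not depend on the point.

Let $\eta$ be a coordinate of $\by-\phi(\bz)$, with the value $\eta_\alpha$
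on the graph $\alpha$. The trace of $\eta^j$ on $\mathcal A$ is
$p_j=\sum_\alpha\mu_\alpha\eta_\alpha^j$, where the $\mu_\alpha$ are
positive integers with the sum $\mu_Y$. Since
$\bdf_t\equiv\bdf_*\pmod{t^k}$, the algebra $\mathcal A/t^k\mathcal A$ is
the same as for the constant family, for which these traces vanish. Hence
$p_j=O(t^k)$ for all $j\ge1$. The equations $p_1=\cdots=p_s=0$ force all
$\eta_\alpha$ to vanish, as one sees by grouping equal nonzero values and
using a Vandermonde determinant. By homogeneity,
$\max_\alpha|\eta_\alpha|\le C\max_{j\le s}|p_j|^{1/j}=O(|t|^{k/s})$. \qed

We call a point $\bp$ {\em ordinary} if it has the description in
Lemma~\ref{l:sheet}. The lemma shows that $\cZ_0=Z_*$. Since $t$ is an open
mapping on the closed set $\cZ$, the cone $Z_t$ depends continuously on
$t\in\D$ in the gap metric.

Over a neighborhood of an ordinary point of $Y$, the set $\cN$ is the union
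of the conormal bundles of the graphs (\ref{sheet}). They are parameterized
by
\begin{equation}\label{param}
\bx=\big(\bz,\ \phi_\alpha(\bz,t)\big),\qquad
\bxi=\big(-\partial_\bz\phi_\alpha(\bz,t)^\top\boldsymbol\beta,\
\boldsymbol\beta\big),\qquad\boldsymbol\beta\in\C^{n-d}.
\end{equation}
So $N(Y)$ is a component of $\cN_0$, and it is the only one over ordinary
points of $Y$. Any component of $\cN_0$ that is not of this form is called
{\em extra}. The projection of an extra component to the $\bx$-space is a
proper subvariety of a component of $Z_*$.

\begin{lemma}[Degree Count]\label{l:count}
Along an admissible arc, for small $t\ne0$,
\begin{equation}\label{count}
\ED(Z_t)-\ED(Z_*)~=~\sum_Y(s_Y-1)\,\ED(Y)+e,\qquad
e:=\sum_{\Gamma\ \rm extra}\nu_\Gamma\deg\Gamma,
\end{equation}
where $\nu_\Gamma\ge1$ is the multiplicity of $\Gamma$ in the limit cycle of
$N(Z_t)$.
\end{lemma}

\pf By (G2) the cone $\cN_0$ has pure dimension $n$ and supports the limit
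cycle of $N(Z_t)$. Degrees are conserved under such limits
\cite[Chapter 10]{Fulton}. By (\ref{param}), the multiplicity of $N(Y)$ in
the limit cycle is $s_Y$. \qed

\section{The normal velocity of a solution set}

Fix an admissible arc. Let $\bx$ be a smooth point of $Z_t$ with $t\ne0$,
and let $(\bx,\bxi)\in N(Z_t)$. By (G1), the point $\bx$ lies on a
holomorphic path of zeros of the systems in the arc. If $\dot\bx$ is the
derivative of such a path, the {\em normal velocity}
\[
v(\bx,\bxi,t)~:=~\bxi^\top\dot\bx
\]
does not depend on the path. Equivalently, $\bxi^\top d\bx=v\,dt$ on a dense
open subset of $\cN$. By (\ref{sheet}) and (\ref{param}),
\begin{equation}\label{vmain}
t\,v~=~t\,\boldsymbol\beta^\top\partial_t\phi_\alpha~=~O\big(t^{k/s_Y}\big)
\qquad\mbox{near the points of $N(Y)$ over ordinary points.}
\end{equation}

Let $F$ be holomorphic on $\tN$, and let $\Gamma$ be a component of $\cN_0$.
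We say that $F$ is {\em $O(t^l)$ along $\Gamma$} if $F/t^l$ has no pole
along any hypersurface of $\tN$ that lies over $\Gamma$. Each such
hypersurface maps onto $\Gamma$, so it suffices that $F/t^l$ be bounded over
a neighborhood of one point of $\Gamma$.

\begin{lemma}[Holomorphy of the Velocity]\label{l:vel}
The function $t\,v$ is holomorphic on $\tN$. If a holomorphic function $F$
on $\tN$ is $O(t^l)$ along every component of $\cN_0$, then $F/t^l$ is
holomorphic on $\tN$.
\end{lemma}

\pf The function $v$ is meromorphic, being the ratio of the holomorphic
forms $\bxi^\top d\bx$ and $dt$. Consider a generic point of an irreducible
hypersurface $H\subset\tN$. The space $\tN$ is a manifold there.

Suppose $H$ is not contained in $\{t=0\}$. Then either $t$ is nonconstant on
$H$, or $H$ is a component of a reduced fiber by (G2). In both cases
$dt\ne0$ at the point, so $v$ has no pole along $H$. If $H$ is contained in
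$\{t=0\}$, then $t=\tau^j$ for a local coordinate $\tau$. The form
$v\,j\,\tau^{j-1}d\tau$ is holomorphic, and so is $t\,v$.

This proves the first assertion by normality. The second also follows from
normality, since each hypersurface in $\{t=0\}$ lies over a component of
$\cN_0$. \qed

\begin{lemma}[Velocity Bounds Distance]\label{l:dist}
For real $t\ge0$ in $\D$, let $\delta_\ba(t)=\dist(\ba,Z_t)$. This function
is absolutely continuous on compact intervals. For almost every
$\ba\in\C^n$ and almost every $t$, there is a pair $(\bx,\bxi)\in N(Z_t)$
such that $\bx$ is a smooth point of $Z_t$ nearest to $\ba$ and
\[
\|\bx\|_2\le\|\ba\|_2,\qquad\|\bxi\|_2\le1,\qquad
|\delta_\ba'(t)|\le|v(\bx,\bxi,t)| .
\]
\end{lemma}

\pf The function $\delta_\ba$ is continuous and semialgebraic on compact
intervals, hence absolutely continuous there. By Lemma~\ref{l:near} and
Fubini's theorem, we may assume that a nearest point $\bx\in Z_t$ is smooth
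and that $\delta_\ba$ is differentiable at $t>0$. Since $Z_t$ is a cone,
$\|\bx\|_2\le\|\ba\|_2$.

If $\bx=\ba$, then $\delta_\ba$ has a minimum at $t$, and we take
$\bxi=\bo$. Otherwise let $\bxi$ be the complex conjugate of
$(\bx-\ba)/\|\bx-\ba\|_2$. It annihilates the tangent space at $\bx$. Along
a holomorphic path of zeros $\bx(t')$ through $\bx$ we have
$\delta_\ba(t')\le\|\bx(t')-\ba\|_2$, with equality at $t'=t$. Both sides
therefore have the same derivative at $t$, namely
$\operatorname{Re}v(\bx,\bxi,t)$. \qed

\section{Error theorem on conservative perturbations}

Define the {\em condition number of the solution set} of $\bdf_*$ as
\[
\kappa(\bdf_*)~:=~\limsup_{\bdf\to\bdf_*}\
\frac{\gap(Z(\bdf),Z_*)}{\|\bdf-\bdf_*\|},
\]
where $\bdf\ne\bdf_*$ ranges over the conservative perturbations. These
include the nearby scalar multiples of $\bdf_*$, so the definition is never
vacuous.

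\begin{theorem}[Lipschitz Error Theorem]\label{t:lip}
Let $\bdf_*\in\cP$ be any system with $\{\bo\}\ne Z_*\ne\C^n$. Every system
$\bdf$ that is sufficiently close to $\bdf_*$ and retains its components
satisfies $\ED(Z(\bdf))\ge\ED(Z_*)$. Furthermore, $\kappa(\bdf_*)$ is
finite. Thus, whenever the two Euclidean distance degrees are equal,
\[
\gap\big(Z(\bdf),Z_*\big)~\le~
\big(\kappa(\bdf_*)+o(1)\big)\,\|\bdf-\bdf_*\| .
\]
\end{theorem}

\pf If the first assertion failed, Lemma~\ref{l:arc} would give an
admissible arc with $\ED(Z_t)<\ED(Z_*)$, contrary to (\ref{count}).

By Lemma~\ref{l:arc}, choose an arc of conservative perturbations along
which the ratio that defines $\kappa(\bdf_*)$ tends to $\kappa(\bdf_*)$. By
(\ref{count}), all $s_Y$ equal $1$ and there is no extra component. By
(\ref{vmain}), the function $t\,v$ is then $O(t^k)$ along every component of
$\cN_0$. Lemma~\ref{l:vel} shows that
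\begin{equation}\label{w}
w~:=~\frac{v}{k\,t^{k-1}}
\end{equation}
is holomorphic on $\tN$. The normalization is a finite mapping, so the part
of $\tN$ given by $\|\bx\|_2\le1$, $\|\bxi\|_2\le1$ and $|t|\le t_0$ is
compact for small $t_0$. Let $\sigma$ be the maximum of $|w|$ on its slice
$t=0$. By continuity, $|w|\le\sigma+o(1)$ on this compact set as $t\to0$.
For small real $t>0$, Lemma~\ref{l:dist} gives
\[
|\delta_\ba(t)-\delta_\ba(0)|~\le~(\sigma+o(1))\int_0^tk\,\tau^{k-1}d\tau
~=~(\sigma+o(1))\,t^k
\]
uniformly for almost every $\ba$ in the unit ball. By continuity it holds
for every such $\ba$. Taking $\ba\in Z_*$ and then $\ba\in Z_t$ yields
$\gap(Z_t,Z_*)\le(\sigma+o(1))\,t^k$. Since
$\|\bdf_t-\bdf_*\|=(1+o(1))\,t^k$, we conclude that
$\kappa(\bdf_*)\le\sigma<\infty$. \qed

For one binary form, Theorem~\ref{t:lip} is Kahan's statement on multiple
roots. In general it says that each zero of either system, however singular,
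is close to a zero of the other. It does not say that the singular points of
the two sets correspond, and they need not (c.f.\ Example~\ref{e:top}).

We now estimate $\kappa(\bdf_*)$, assuming that every component contains a
semiregular zero. Fix a symmetric matrix $Q$ with $\|Q\|_2\le1$ such that
$\bx+Q\bxi$ vanishes on $N(Z_*)$ only at the origin. For almost every $\bu$,
the equation (\ref{crit}) for $Z_*$ has $\ED(Z_*)$ solutions
$(\bx_i,\bxi_i)$, and each $\bx_i$ is a nonzero semiregular zero. Put
\[
K(\bu)~:=~\max_i\ \|\bx_i\|_2\,\|\bxi_i\|_2\,
\big\|J\big(\bx_i/\|\bx_i\|_2\big)^\dagger\big\|_2 .
\]
The last factor is the one in Zeng's condition number of a semiregular zero.

\begin{theorem}[Condition Number Theorem]\label{t:cond}
Assume that every component of $Z_*$ contains a semiregular zero. Along
every arc {\em(\ref{arc})} of conservative perturbations,
\begin{equation}\label{exact}
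\lim_{t\to0+}\frac{\gap(Z_t,Z_*)}{\|\bdf_t-\bdf_*\|}~=~
\sup\big\{\|J(\bx)^\dagger\bh(\bx)\|_2~\big|~
\bx\mbox{ semiregular},\ \|\bx\|_2=1\big\}.
\end{equation}
If $\bu$ is uniformly distributed on the unit sphere of $\C^n$, then
\begin{equation}\label{kbound}
\kappa(\bdf_*)~\le~4\,n\,\exp\big(\mathbb E\log K(\bu)\big)~<~\infty,
\end{equation}
and $\kappa(\bdf_*)\le8\,n^2K(\bu)$ with probability at least $1/2$.
\end{theorem}

\pf We use $w$ and $\sigma$ from the preceding proof. Near an ordinary
semiregular zero $\bx$, the set $Z_t$ is a single graph
$\by=\phi(\bz)+t^k\psi(\bz)+O(t^{k+1})$. Substituting it into $\bdf_t$ gives
$J(\bx)\,(\bo,\psi(\bz))=-\bh(\bx)$. The kernel of $J(\bx)$ is the tangent
space of $Z_*$. Consequently
\begin{equation}\label{w0}
w(\bx,\bxi,0)=-\bxi^\top J(\bx)^\dagger\bh(\bx),\qquad
\dist(\bx,Z_t)=\|J(\bx)^\dagger\bh(\bx)\|_2\,t^k+o(t^k).
\end{equation}
The vector $J(\bx)^\dagger\bh(\bx)$ is the minimum norm solution of a
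consistent linear system. It is homogeneous of degree one in $\bx$, and its
complex conjugate is conormal to $Z_*$. The points over ordinary semiregular
zeros are dense in the fiber $t=0$ of $\tN$. Hence $\sigma$ equals the
right-hand side of (\ref{exact}). The upper bound in (\ref{exact}) was
proved above, and the lower bound follows from the second formula in
(\ref{w0}).

Now take an arc along which the ratio tends to $\kappa(\bdf_*)$, so that
$\sigma=\kappa(\bdf_*)$. We may assume $\sigma>0$ in proving the upper
bounds. The elementary symmetric functions of the numbers
$w(\bx_i,\bxi_i,0)$ are holomorphic in $\bu$ outside a hypersurface. They
are locally bounded because $|w|\le\sigma\|\bx\|_2\|\bxi\|_2$ at $t=0$, so
they are entire. Thus
\[
M(\bu)~:=~\max_i|w(\bx_i,\bxi_i,0)|
\]
extends continuously to $\C^n$, and $\log M$ is plurisubharmonic. We have
$M(\lambda\bu)=|\lambda|^2M(\bu)$, and $M\le K$ by (\ref{w0}).

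Let $\bu_*$ maximize $M$ on the unit sphere. Given a generic conormal pair
of unit vectors $\bx$ and $\bxi$, multiply $\bxi$ by a number of modulus one
so that $\|\bx+Q\bxi\|_2^2\le2$. Then
$|w(\bx,\bxi,0)|\le M(\bx+Q\bxi)\le2M(\bu_*)$. Therefore
\[
\kappa(\bdf_*)~\le~2\,M(\bu_*).
\]
Write $\bu=\alpha\bu_*+\bu'$ with $\bu'$ orthogonal to $\bu_*$. The
distribution of $\bu$ is invariant under $\bu'\mapsto e^{i\theta}\bu'$.
Averaging over $\theta$ and using subharmonicity,
\[
\mathbb E\log M(\bu)~\ge~\log M(\bu_*)+\mathbb E\log|\alpha|^2
~=~\log M(\bu_*)-\sum_{j=1}^{n-1}\frac1j~\ge~\log\frac{M(\bu_*)}{2n}.
\]
The equality holds because $|\alpha|^2$ has the beta distribution with
parameters $1$ and $n-1$. This proves the first inequality in
(\ref{kbound}). The nonnegative random variable $\log(M(\bu_*)/M(\bu))$ has
a mean of at most $\log 2n$, so Markov's inequality gives the last assertion
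of the theorem.

Finally, $K$ is semialgebraic. It is therefore bounded almost everywhere by
$1/|p|$ for a real polynomial $p$ that does not vanish identically on the
sphere. Since $\log|p|$ is integrable, the bound (\ref{kbound}) is finite.
\qed

\begin{remark}[On ultrasingular zeros]\em
The vector $-t^kJ(\bx)^\dagger\bh(\bx)$ is, to first order, the shift of the
rank-$r$ Newton's iteration on $\bdf_t$ from $\bx$. By (\ref{exact}), the
error at an ultrasingular zero is asymptotically no larger than the supremum
of these shifts at semiregular zeros. The bound (\ref{kbound}) requires
neither locating the singular points nor knowing the direction $\bh$.
\end{remark}

\section{Error theorem on nonconservative perturbations}

When the Euclidean distance degree increases, extra components may appear in
$\cN_0$, and the velocity near them need not be small. We neutralize them
with a polynomial factor whose degree is their total degree $e$ in
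(\ref{count}).

\begin{lemma}[Multiplier Lemma]\label{l:mult}
Consider an admissible arc on which $Z_t$ has pure dimension $d$, and let
$l=k/\max_Ys_Y$. In generic orthonormal coordinates, for every index set $I$
with $d$ elements, there is a polynomial $g_I(\bx_I,t)$ that is monic of
degree $e$ in one coordinate of $\bx_I$ and for which $t^{1-l}\,v\,g_I$ is
holomorphic on $\tN$.
\end{lemma}

\pf By (\ref{vmain}) and Lemma~\ref{l:vel}, it suffices to make $g_I$ be
$O(t^l)$ along every extra component. If $e=0$, take $g_I=1$. Otherwise let
$\mathcal I$ be the vector space of polynomials $g(\bx,t)$ of degree at most
$e$ in $\bx$ and less than $l$ in $t$ that are $O(t^l)$ along every extra
component. It has finite dimension, so it is closed under coefficientwise
limits.

We may take $I=\{1,\ldots,d\}$. The set $Z_*=\cZ_0$ has pure dimension $d$,
so each extra component projects to a cone of dimension at most $d-1$. In
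generic coordinates, the mapping
\[
A_0\,\bx~=~(x_1,\ldots,x_{d-1},0,\ldots,0)
\]
vanishes on these cones only at $\bo$. Put
$A_\gamma\bx=(1-\gamma)A_0\bx+\gamma\bx$ and
$\pi_\gamma(\bx,\bxi)=A_\gamma\bx+B\bxi$. By Lemma~\ref{l:proj}, choose $B$
so that $\pi_0$ is finite on each extra component and $\pi_1$ is finite on
all of $\cN_0$. The values of $\gamma$ for which the kernel of $\pi_\gamma$
meets $\cN_0$ outside the origin form a proper algebraic subset of $\C$.
Hence $\pi_\gamma$ is finite on $\cN_0$ for all small $\gamma\ne0$.

\medskip\noindent{\em Step 1: The extra factor is a polynomial modulo
$t^l$.}
Fix a small $\gamma\ne0$. For small $t$, form the product
\[
P_\gamma(\bu,T,t)~=~\prod\,(T-x_d)
\]
over the points $(\bx,\bxi,t)\in\cN$ with $\pi_\gamma(\bx,\bxi)=\bu$,
counted with multiplicity. It is holomorphic in $t$. It is a homogeneous
polynomial in $(\bu,T)$ and is monic in $T$.

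For almost every $\bu$, all points of $N(Z_*)$ in the fiber over $\bu$ lie
over ordinary points, and $\pi_\gamma$ is a local isomorphism on $N(Z_*)$ at
each of them. Near such a $(\bu,0)$, write $P_\gamma$ as the product of a
main factor and an extra factor $E_\gamma$. The main factor collects the
points near $N(Z_*)$. The extra factor collects the $e$ points near the
extra components.

The parameterizations (\ref{param}) are independent of $t$ modulo $t^l$. By
the Implicit Mapping Theorem, so are the points in the main factor. The main
factor is therefore congruent modulo $t^l$ to its value $R_\gamma(\bu,T)$ at
$t=0$. This value is the analogous product for the cycle $\sum_Ys_YN(Y)$, so
it is a globally defined homogeneous polynomial, monic in $T$.

Divide $P_\gamma$ by $R_\gamma$ as polynomials in $T$. Let
$G_\gamma(\bu,T,t)$ be the quotient with all terms of order $t^l$ and higher
deleted. This polynomial is homogeneous of degree $e$ in $(\bu,T)$ and monic
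in $T$. Since $P_\gamma\equiv R_\gamma E_\gamma\pmod{t^l}$, we have
\begin{equation}\label{GE}
G_\gamma~\equiv~E_\gamma\pmod{t^l}\qquad
\mbox{near $(\bu,0)$ for almost every $\bu$.}
\end{equation}

\noindent{\em Step 2: The conormal variable can be set to zero.}
Fix distinct nonzero numbers $\lambda_0,\ldots,\lambda_e$ and an extra
component $\Gamma$. Both $\cN$ and $\Gamma$ are invariant under scaling of
$\bxi$. For almost every $(\bx^\circ,\bxi^\circ)\in\Gamma$, the congruence
(\ref{GE}) holds near each of the points
$\pi_\gamma(\bx^\circ,\lambda_i\bxi^\circ)$. Let $(\bx,\bxi,t)\in\cN$ be
near $(\bx^\circ,\bxi^\circ,0)$. Then $(\bx,\lambda_i\bxi,t)$ is one of the
points in the extra factor of its fiber, so
\[
G_\gamma\big(A_\gamma\bx+\lambda_iB\bxi,\ x_d,\ t\big)~=~O(t^l)
\qquad\mbox{for}\quad i=0,\ldots,e .
\]
The left-hand side is the value at $\lambda_i$ of a polynomial in $\lambda$
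of degree at most $e$. By Lagrange interpolation, its value at $\lambda=0$
is also $O(t^l)$. Since $\Gamma$ was arbitrary,
\begin{equation}\label{inI}
G_\gamma(A_\gamma\bx,\,x_d,\,t)~\in~\mathcal I .
\end{equation}

\noindent{\em Step 3: The limit $\gamma\to0$.}
The extra components meet $N(Z_*)$ in dimension less than $n$. Choose
$\bu_0$ outside the image of this intersection under $\pi_0$. The extra
components contain finitely many points over $\bu_0$, and each of them is
isolated in the fiber of $\pi_0$ on $\cN_0$. Near these points, the mapping
\[
(\bx,\bxi,t,\gamma)~\longmapsto~(\pi_\gamma(\bx,\bxi),\,t,\,\gamma)
\]
on $\cN\times\C$ is a finite branched covering of a neighborhood of
$(\bu_0,0,0)$, with $e$ sheets in total. The product of $T-x_d$ over these
sheets is holomorphic in $(\bu,T,t,\gamma)$. For small $\gamma\ne0$ it is
the extra factor $E_\gamma$.

By (\ref{GE}) and continuity, the coefficients of $1,t,\ldots,t^{l-1}$ in
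$G_\gamma$ converge on an open set of $(\bu,T)$ as $\gamma\to0$. Their
degrees are bounded, so $G_\gamma$ converges coefficientwise to a polynomial
$G_0$, which is monic of degree $e$ in $T$. By (\ref{inI}), the polynomial
$g_I=G_0(A_0\bx,x_d,t)$ belongs to $\mathcal I$. It involves only
$x_1,\ldots,x_d$ and $t$, and it is monic of degree $e$ in $x_d$. \qed

\begin{theorem}[H\"older Error Theorem]\label{t:hol}
There are a neighborhood of $\bdf_*$ and a constant $C$ with the following
property. Let $\bdf$ in this neighborhood retain the components of
$\bdf_*$, and let $Z(\bdf)$ be equidimensional. Put
\[
\Delta=\ED(Z(\bdf))-\ED(Z_*),\qquad\Delta_0=\deg Z(\bdf)-\deg Z_*,
\]
where the degrees are taken without multiplicities. Then
$0\le\Delta_0\le\Delta$ and
\begin{equation}\label{hol}
\gap\big(Z(\bdf),Z_*\big)~\le~
C\,\|\bdf-\bdf_*\|^{\frac1{(1+\Delta_0)(1+\Delta-\Delta_0)}} .
\end{equation}
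If every component of $Z_*$ contains a semiregular zero, then $\Delta_0=0$
and the exponent is $1/(1+\Delta)$.
\end{theorem}

\pf Only finitely many values of $\Delta$, $\Delta_0$ and the dimension $d$
occur. By Lemma~\ref{l:arc}, it suffices to prove the assertions along an
admissible arc on which they are constant. Conservation of the degree gives
$\Delta_0=\sum_Y(s_Y-1)\deg Y$, which is zero if all $\mu_Y$ equal $1$. Let
$s=\max_Ys_Y$. From (\ref{count}) and $\ED(Y)\ge\deg Y$ we obtain
\[
1\le s\le1+\Delta_0,\qquad0\le e\le\Delta-\Delta_0 .
\]
With $l=k/s$, it remains to show that $\gap(Z_t,Z_*)=O(t^{l/(1+e)})$.

Take the polynomials $g_I$ of Lemma~\ref{l:mult}. Let $S_I\subset\C^d$ be
the union of the zero sets of $g_I(\cdot,t)$ over all real $t$. It is
semialgebraic of real dimension at most $2d-1$, so it lies in a fixed real
algebraic hypersurface. Since $g_I$ is monic in one coordinate,
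$|g_I(\bx_I,t)|\ge\dist(\bx_I,S_I)^e$ for real $t$. By Lemma~\ref{l:mult},
there is a constant $C_1$ such that
\begin{equation}\label{vb}
|v(\bx,\bxi,t)|~\le~C_1\,t^{l-1}\,\dist(\bx_I,S_I)^{-e}
\end{equation}
for every $I$, all $\|\bx\|_2\le3$ and $\|\bxi\|_2\le1$, and all small real
$t>0$. The last factor is read as $1$ if $e=0$.

Let $c$ be the constant of Lemma~\ref{l:thin} for the sets $Z_t$ and $S_I$.
Fix $L$ with $(cL/4)^{1+e}>C_1$. For small $t_1>0$, put
$r=L\,t_1^{l/(1+e)}\le1$. Let $t'$ be either endpoint of $[0,t_1]$, let
$t''$ be the other, and let $\bp\in Z_{t'}$ with $\|\bp\|_2\le1$.
Lemma~\ref{l:thin} gives an $I$ and a point $\bp'\in Z_{t'}$ with
\[
\|\bp'-\bp\|_2\le r,\qquad\dist(\bp'_I,S_I)\ge c\,r .
\]
Choose $\ba$ within $cr/8$ of $\bp'$ so that Lemma~\ref{l:dist} applies to
it. Then $\delta_\ba(t')\le cr/8$.

Let $t$ move from $t'$ toward $t''$. As long as $\delta_\ba(t)\le cr/2$,
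every point $\bx\in Z_t$ nearest to $\ba$ satisfies
$\dist(\bx_I,S_I)\ge cr/4$. By (\ref{vb}), the total variation of
$\delta_\ba$ over that stretch is at most
\[
C_1\,t_1^{\,l}\,(cr/4)^{-e}~<~cr/4 .
\]
Hence $\delta_\ba$ never reaches $cr/2$ on $[0,t_1]$. It follows that
\[
\dist(\bp,Z_{t''})~\le~r+cr/8+cr/2~\le~2\,r .
\]
Using both choices of $t'$, we obtain
$\gap(Z_{t_1},Z_*)\le2L\,t_1^{l/(1+e)}$. \qed

\begin{remark}[On the exponent]\em
The exponent in (\ref{hol}) depends only on the two increments, and not
otherwise on the number of variables, the degrees or the multiplicities. For
every $\Delta$ and every $n\ge2$, it is attained with $\Delta_0=\Delta$ by
$x_1^{1+\Delta}-t\,x_2^{1+\Delta}$. We do not claim that it is optimal when
$\Delta_0<\Delta$.
\end{remark}

\section{Regularization of systems with empirical data}

Empirical data are almost never a conservative perturbation of the exact
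system. We show that such a perturbation can nevertheless be specified from
the data. Let $H_\bdf$ be the Hilbert polynomial of $\C[\bx]/(\bdf)$.
Polynomials are ordered by their values at large arguments.

\begin{lemma}[Retention of Components]\label{l:hilb}
Every $\bdf$ sufficiently close to $\bdf_*$ satisfies
$H_\bdf\le H_{\bdf_*}$. If equality holds, then $\bdf$ retains the
components of $\bdf_*$. In particular, if $Z_*$ has codimension $m$, then
every nearby system retains the components.
\end{lemma}

\pf By generic freeness and Noetherian induction, only finitely many Hilbert
functions occur in $\cP$. So there is a degree $j$ in which all of them
agree with their Hilbert polynomials, and in which distinct polynomials take
distinct values in their eventual order. The value $H_\bdf(j)$ is the corank
of a matrix that depends linearly on $\bdf$. It is therefore semialgebraic
and upper semicontinuous.

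If the second assertion failed, there would be an arc of systems with the
Hilbert polynomial $H_{\bdf_*}$ that do not retain the components. The
projective family along this arc is flat
\cite[Theorem III.9.9]{Hartshorne}, so $X$ is flat over $\D$ away from
$\bx=\bo$. By the fiberwise criterion used in Lemma~\ref{l:sheet}, the sheaf
$\mathcal A$ of each box is locally free of rank $\mu_Y$ near
$\overline U\times\{0\}$. Hence $\bdf_t$ retains the components for small
$t$, a contradiction.

Finally, complete intersections form an open set in $\cP$ and share one
Hilbert polynomial. \qed

The following formulation is modeled on the numerical factorization of Wu
and Zeng \cite{WuZeng}. Let $\mathcal M\subset\cP$ be a closed set that is
known to contain $\bdf_*$. It may be all of $\cP$ or the set of systems in a
particular model.

\begin{definition}[Numerical Solution Set]
Let $\tilde\bdf\in\cP$ be empirical data and $\theta>0$ a tolerance. Among
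the systems $\bdf\in\mathcal M$ with $\|\bdf-\tilde\bdf\|<\theta$, keep
those with the largest Hilbert polynomial. Among these, keep those with the
smallest $\ED(Z(\bdf))$. If $\hat\bdf$ is a remaining system nearest to
$\tilde\bdf$, then $Z(\hat\bdf)$ is a {\em numerical solution set} of
$\tilde\bdf$ within $\theta$.
\end{definition}

\begin{theorem}[Regularization Theorem]\label{t:reg}
There is a $\theta_*>0$, depending on $\bdf_*$, with the following property.
Whenever $\|\tilde\bdf-\bdf_*\|<\theta\le\theta_*$, a numerical solution set
of $\tilde\bdf$ within $\theta$ exists, and every such set satisfies
\[
\gap\big(Z(\hat\bdf),Z_*\big)~\le~
\big(2\,\kappa(\bdf_*)+o(1)\big)\,\|\tilde\bdf-\bdf_*\|
\qquad\mbox{as}\quad\tilde\bdf\to\bdf_* .
\]
\end{theorem}

\pf Choose $\theta_*$ so that Lemma~\ref{l:hilb} and the first assertion of
Theorem~\ref{t:lip} hold in the closed ball $\mathcal B$ of radius
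$2\theta_*$ around $\bdf_*$. All competing systems lie in $\mathcal B$, and
$\bdf_*$ is one of them. The largest Hilbert polynomial among them is thus
$H_{\bdf_*}$. The systems that attain it retain the components, so their
smallest Euclidean distance degree is $\ED(Z_*)$. Consequently the remaining
systems are conservative perturbations, and they include $\bdf_*$.

The set of systems in $\mathcal B$ with these two invariants is closed.
Indeed, let $\bdf'$ be a limit of such systems. Applying Lemma~\ref{l:hilb}
at both $\bdf_*$ and $\bdf'$ gives $H_{\bdf'}=H_{\bdf_*}$. Applying
Theorem~\ref{t:lip} at both then gives $\ED(Z(\bdf'))=\ED(Z_*)$.

Hence a nearest system $\hat\bdf$ exists, and
$\|\hat\bdf-\tilde\bdf\|\le\|\bdf_*-\tilde\bdf\|$. This implies
$\|\hat\bdf-\bdf_*\|\le2\,\|\tilde\bdf-\bdf_*\|$, and Theorem~\ref{t:lip}
completes the proof. \qed

\section{A note on the hypotheses}

In the following examples $t>0$ is small, $\bdf_*=\bdf_0$, and
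$\varepsilon=\|\bdf_t-\bdf_*\|$. The class of a reduced plane curve of
degree $D$ is $D(D-1)$ minus a contribution from each singular point. That
contribution is the Milnor number plus the multiplicity minus one.

\begin{example}[The topology need not be conserved]\label{e:top}\em
Let $\bdf_t=y^2z^3-x^3(x+tz)^2$. The singularity $y^2=x^5$ of the exact
curve, with contribution $5$, breaks into a cusp and a node, with
contributions $3$ and $2$. The point $[0:1:0]$ is of the type $z^3=x^5$ and
contributes $10$ for every $t$. The class stays $5$, and the Euclidean
distance degree stays $10$. So the perturbation is conservative and
Theorem~\ref{t:lip} applies, although the curves are not homeomorphic.
\end{example}

\begin{example}[The familiar invariants do not suffice]\label{e:cusp}\em
Let $\bdf_t=y^2z-(x-tz)^2(x+2tz)$, so that $\varepsilon$ is of the order
$t^2$. Each of these curves is a reduced irreducible rational cubic with one
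singular point. The cusp becomes a node, and the Euclidean distance degree
rises from $6$ to $7$. The distance from the node $(t,0)$ to the curve
$y^2=x^3$ is of the order $t^{3/2}$, that is, $\varepsilon^{3/4}$.
\end{example}

\begin{example}[Multiplicities must be retained]\em
The system $\bdf_t=(x^2-t^2y^2,\ x^3-t^3y^3)$ has the single projective zero
$[t:1]$. Its Euclidean distance degree is always $1$, but the multiplicity
drops from $2$ to $1$. The zero moves by the order $\varepsilon^{1/2}$.
\end{example}

\begin{example}[One additional unit can cost any power]\em
Let $j\ge2$, $p=j(j+1)$ and
\[
\bdf_t~=~\frac{y^p-x^p}{y-x}\,
\big(x^j-t^jz^j,\ \ y^{j+1}-t^{j+1}z^{j+1}\big).
\]
The exact solution set consists of $p-1$ projective lines, each of
multiplicity one, and they are retained. The two polynomials in parentheses
vanish at the points $[\zeta t:\omega t:1]$ with $\zeta^j=\omega^{j+1}=1$.
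All of these points lie on the lines except $[t:t:1]$. Thus $\Delta=1$,
while the gap is of the order $t$, that is, $\varepsilon^{1/j}$. So
equidimensionality cannot be dropped from Theorem~\ref{t:hol}, although
Theorem~\ref{t:lip} does not need it.
\end{example}

\begin{example}[The solution sets must be complex]\em
The curve $y^2z^2+(x^2-tz^2)^2=0$ is a union of two smooth conics for every
$t$, so the perturbation is conservative. Its real affine points are
$(\pm\sqrt t,0)$. They are within $O(t)$ of complex zeros of the exact
equation, but not within $O(t)$ of its real zeros.
\end{example}

\section{Conclusion}

The Euclidean distance degree extends Kahan's count of distinct roots to
solution sets of every dimension. Under perturbations that retain the
components and conserve this integer, the whole solution set of any
polynomial system has a finite condition number. When each component
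contains a semiregular zero, that condition number is controlled by
semiregular zeros alone. For equidimensional solution sets, the increase of
the integer bounds the loss of accuracy.

Theorem~\ref{t:reg} identifies a nearby system whose solution set is as
accurate as the data. It does not provide an efficient algorithm for finding
that system. Formulating equations for it to which the rank-$r$ Newton's
iteration applies, in the manner of \cite{CHW,Zeng}, remains open.

\end{document}
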